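\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Contests for a Target Group\\ with General and Group-Specific Prizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who wants to maximize the output of a target group divides a budget between rank-order prizes open to everyone and rank-order prizes reserved for that group. Elkind, Ghosh and Goldberg introduced this problem, with private abilities, linear costs and strategies that are symmetric within groups, and left the form of the optimal contest open. We determine which forms it can take when the target group's revenue curve $v(1-F(v))$ is strictly single-peaked. Every optimal contest then has at most one reserved prize, a positive general first prize, and no prize for last place. Conversely, every full-budget contest of this form is approximated arbitrarily well by the optimal contests of some single-peaked instance. When the population grows and the expected number of target agents stays fixed, the optimal contest converges to an explicit contest with one prize of each kind. Combining the two kinds can beat either kind alone by an arbitrarily large factor. Without single-peakedness, a second reserved prize can be necessary.
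\end{abstract}

\section{Introduction}

Many contests are run in order to draw effort from a particular group, such as students, newcomers, or members of an under-represented community. The organizer can reserve prizes for this group, and she can also offer prizes that anyone may win. How should she divide her budget?

Elkind, Ghosh and Goldberg~\cite{egg} proposed a Bayesian model for this question. Each of $n$ agents belongs to the target group with probability $\mu$. Her private ability is drawn from $F$ if she does and from $G$ otherwise. \emph{General} prizes are awarded by overall rank, and \emph{group-specific} prizes by rank within the target group. They found the best contest among those that use only one kind of prize. They named the case in which both kinds are available as an important open problem.

That case is of a different nature. With one kind of prize, agents are ranked by ability whatever the prize values are. Output is then linear in the prizes, and some extreme point of the budget set is optimal. With both kinds, the prizes determine which target agents overtake which non-target agents. The objective is nonlinear and has no closed form.

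The two kinds also serve different purposes. A group-specific prize is never paid to an outsider, but a target agent who has no rival in her own group wins it for free. A general prize may go to an outsider, but outsiders set a standard that the target agent has to meet, much as a reserve price does. By combining the two, the designer controls which target agents face this standard.

\subsection{Our Contribution}

Call $F$ \emph{single-peaked} if $v(1-F(v))$ is first strictly increasing and then strictly decreasing. This holds whenever the virtual value of $F$ is strictly increasing, which is Myerson's regularity condition~\cite{myerson}. As in~\cite{egg}, both distributions have support $[0,1]$, costs are linear, and agents in the same group use the same strategy. We place no shape restriction on $G$.

\begin{itemize}
\item \textbf{One group-specific prize suffices} (Theorem~\ref{thm:one}). Let $F$ be single-peaked. For all $n$, $\mu$ and $G$, every optimal contest has at most one group-specific prize. It also has a positive general prize, so excluding the non-target group is never optimal.

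\item \textbf{There are no further restrictions} (Theorem~\ref{thm:all}). Take any full-budget contest with at most one group-specific prize and no prize for last place. There are single-peaked instances whose optimal contests are arbitrarily close to it. In particular, the optimum may need $n-1$ different positive general prizes, whereas one prize level suffices when only one kind of prize is allowed. The two theorems together identify the closure of the set of contests that are optimal for single-peaked instances.

\item \textbf{An explicit optimum for a rare target group} (Theorem~\ref{thm:large}). Let $F$ be single-peaked and let $n\to\infty$ with $n\mu$ fixed. The optimal contest converges to one general prize and one group-specific prize. Their sizes are determined by one scalar equation that does not involve $G$. The gain over the contests optimized in~\cite{egg} can be an arbitrarily large factor, even if $F=G$ (Corollary~\ref{cor:gain}).

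\item \textbf{Single-peakedness cannot be dropped} (Theorem~\ref{thm:two}). There is an instance with three agents in which every optimal contest has two group-specific prizes. In the absence of general prizes, one prize is optimal for every $F$~\cite{egg}.
\end{itemize}

The main step is an exchange argument (Lemma~\ref{lem:exchange}). Any sequence of group-specific prizes can be replaced by a single prize so that, at every overall rank at once, the ability of the marginal target agent moves towards the peak of the revenue curve. The new prize may cost more than the old ones. We show that it then more than pays for itself.

\subsection{Related Work}

Moldovanu and Sela~\cite{ms} show that a single prize maximizes total output when abilities are i.i.d.\ and costs are linear. Chawla, Hartline and Sivan~\cite{chs} use optimal auction theory~\cite{myerson} to design contests that may impose a minimum output. Our designer can use ranks only, but we take from auction theory the envelope argument~\cite{myerson} and the language of revenue curves~\cite{br}.

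The closest work is~\cite{egg}. It shows that equal prizes for some number of top agents are optimal among contests with general prizes only, and that a single prize is optimal among contests with group-specific prizes only. For contests with both, it describes an equilibrium by a differential equation for the function that matches abilities across groups, following Amann and Leininger~\cite{al}. Our paths in Section~\ref{sec:eq} are a reparametrization of that function. Comparing incentives at the points where two strategies cross is an idea used by Chawla and Hartline~\cite{ch} to prove uniqueness of equilibrium. We use it to compare different contests.

Dahm and Esteve-Gonz\'alez~\cite{de} study a contest with one main prize and one extra prize for disadvantaged agents, and show that the extra prize can raise total effort. There, abilities are known and the number of prizes is given. Other work on affirmative action considers head starts and handicaps~\cite{kirkegaard}, or contests with very many agents and prizes~\cite{bh,os}. Our large-population limit is different, since the number of target agents stays stochastically bounded. Recent work on rank-order design treats shortlisting~\cite{liu}, parallel contests~\cite{deng} and non-convex objectives~\cite{ghs}. We know of no earlier characterization of the optimum when both prize sequences of~\cite{egg} are available.

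\section{Model and Preliminaries}

There are $n\ge2$ agents. Each is independently a target agent with probability $\mu\in(0,1)$. Abilities are independent, with distribution $F$ for target agents and $G$ for the others. Both $F$ and $G$ are continuous, strictly increasing bijections of $[0,1]$. We do not need them to be differentiable. An agent knows only her own group and ability.

A \emph{contest} $(w,\omega)$ consists of general prizes $w_1\ge\dots\ge w_n\ge0$ and group-specific prizes $\omega_1\ge\dots\ge\omega_n\ge0$. The agents choose non-negative outputs simultaneously. The $j$-th highest output overall earns $w_j$, and the $j$-th highest output of a target agent earns $\omega_j$ in addition. Ties are broken uniformly. An agent with ability $v$ and output $b$ has utility $v\cdot(\text{total prize})-b$. We write $|w|=\sum_jw_j$. A contest is \emph{feasible} if $|w|+|\omega|\le1$.

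\subsection{Mathematical Preliminaries}

We index abilities by the population mass of stronger agents in the same group:
\[
a(z)=F^{-1}(1-z/\mu),\quad z\in[0,\mu];\qquad c(r)=G^{-1}\bigl(1-r/(1-\mu)\bigr),\quad r\in[0,1-\mu].
\]
Set $a(z)=0$ for $z\in(\mu,1]$. The \emph{revenue curve} of the target group is $R(z)=za(z)$.

\begin{definition}
$F$ is \emph{single-peaked} if there is $z^*\in(0,\mu)$ such that $R$ is strictly increasing on $[0,z^*]$ and strictly decreasing on $[z^*,\mu]$.
\end{definition}

This property does not depend on $\mu$. If each rival beats an agent with probability $h$, her expected prize from a sequence $w$ is
\[
W_w(h)=\sum_{j=1}^n w_j\binom{n-1}{j-1}h^{j-1}(1-h)^{n-j}.
\]
Let $m_w=-W_w'$. Differentiating,
\begin{equation}\label{eq:m}
m_w=\sum_{j=1}^{n-1}j(w_j-w_{j+1})\,k_j,\qquad k_j(h)=\binom{n-1}{j}h^{j-1}(1-h)^{n-1-j}.
\end{equation}
If $w_1>w_n$, then $m_w>0$ on $(0,1)$. If $w_n=0$, the coefficients in~\eqref{eq:m} sum to $|w|$. The same notation applies to $\omega$. We write $\ip{f}{g}=\int_0^1fg$.

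The function $nhk_j(h)$ is the density of the $(j+1)$-th smallest of $n$ uniform samples. So $n\ip{S}{k_j}$ is the expectation of $S(h)/h$ at that order statistic, and we obtain the following standard fact.

\begin{lemma}\label{lem:wta}
Let $S(h)/h$ be bounded, continuous, non-increasing and non-constant on $(0,1)$, and let $w_n=0$. Then $\ip{S}{m_w}\le|w|\ip{S}{k_1}$. The inequality is strict if $w_2>0$.
\end{lemma}

\subsection{Equilibrium and Objective Function}

An \emph{equilibrium} is a Bayes--Nash equilibrium in which all agents of a group use the same strategy. The objective $V(w,\omega)$ is the expected total output of the target agents. A contest is \emph{optimal} if it maximizes $V$ among feasible contests, and $V^*$ denotes the maximum.

If $w_1=w_n$, the general prizes give no incentives. In that case the equilibrium is unique and $V=n\ip{R}{m_\omega}$~\cite[Sections 3.3 and 4.2]{egg}. The next section shows that $V$ is well defined for all other contests as well.

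\section{Equilibrium Analysis}\label{sec:eq}

Say that an output has \emph{rank} $h$ if a random agent exceeds it with probability $h$. We split this probability into a part $z(h)$ due to target agents and a part $r(h)$ due to the others.

Formally, a \emph{path} is a function $z:[0,1]\to[0,\mu]$ with $z(0)=0$ and $z(1)=\mu$ such that both $z$ and $r(h)=h-z(h)$ are non-decreasing. Paths are $1$-Lipschitz. Given a contest and a path, let $P(y)=\int_y^1a\,m_\omega$ and
\[
b_T(h)=P(z(h))+\int_h^1a(z(t))\,m_w(t)\,dt,\qquad b_N(h)=\int_h^1c(r(t))\,m_w(t)\,dt.
\]
These are the outputs that the two groups are willing to produce for rank $h$. Their difference is
\begin{equation}\label{eq:delta}
\delta(h)=b_T(h)-b_N(h)=P(z(h))-\int_h^1\bigl(c(r(t))-a(z(t))\bigr)m_w(t)\,dt.
\end{equation}
The path is \emph{balanced} if $z'=1$ almost everywhere on $\{\delta>0\}$ and $z'=0$ almost everywhere on $\{\delta<0\}$. That is, each rank goes to the group that offers more for it.

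\begin{theorem}\label{thm:eq}
Let $w_1>w_n$.
\begin{enumerate}
\item[(i)] There is exactly one balanced path $z$. It depends continuously on $(w,\omega)$ in the uniform norm.
\item[(ii)] An equilibrium exists, and in every equilibrium
\begin{equation}\label{eq:V}
V(w,\omega)=n\ip{R\circ z}{m_w}+n\ip{R}{m_\omega}.
\end{equation}
\item[(iii)] For all $h$ we have $c(r(h))\ge a(z(h))$ and $\delta(h)\ge0$. Moreover, $\delta=0$ on the support of $dr$.
\end{enumerate}
\end{theorem}

On an interval where $\delta$ vanishes, $\delta'=0$ is the differential equation of~\cite{egg} in our coordinates. Intervals where $\delta>0$ consist of ranks that non-target agents skip. We have to allow for such intervals anywhere, because we optimize over all prize sequences. We begin with a comparison lemma, which will also drive the design results.

\begin{lemma}\label{lem:cross}
Let $w_1>w_n$, and let $z$ and $\tilde z$ be balanced for $(w,\omega)$ and $(w,\tilde\omega)$, respectively. If $(h_1,h_2)$ is a connected component of $\{\tilde z>z\}$, then
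\[
\int_{z(h_1)}^{z(h_2)}a\,(m_{\tilde\omega}-m_\omega)>0.
\]
\end{lemma}

\begin{proof}
The paths agree at $h_1$ and $h_2$. Just to the right of $h_1$, the path $\tilde z$ cannot be constant and $z$ cannot have slope $1$ throughout. Hence $\tilde\delta(h_1)\ge0\ge\delta(h_1)$. Just to the left of $h_2$, the path $\tilde z$ cannot have slope $1$ throughout and $z$ cannot be constant. Hence $\tilde\delta(h_2)\le0\le\delta(h_2)$. By~\eqref{eq:delta},
\begin{align*}
0&\le(\tilde\delta-\delta)(h_1)-(\tilde\delta-\delta)(h_2)\\
&=\int_{z(h_1)}^{z(h_2)}a\,(m_{\tilde\omega}-m_\omega)-\int_{h_1}^{h_2}\bigl(c(\tilde r)-c(r)+a(z)-a(\tilde z)\bigr)m_w.
\end{align*}
The last integral is positive, because $\tilde r<r$ and $z<\tilde z$ on $(h_1,h_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
\textbf{Part (i).} The paths form a compact convex subset of $C[0,1]$. Map each path $z$, with its function $\delta$, to the set of paths $y$ that maximize $\int\delta\,dy$. This correspondence has non-empty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $z$.

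The only constraints on $y$ are $0\le y'\le1$ and $\int y'=\mu$. So there is a threshold $\tau$ such that $z'=1$ on $\{\delta>\tau\}$ and $z'=0$ on $\{\delta<\tau\}$. Note that $\delta(1)=0$. If $\tau>0$, take the maximal interval ending at $1$ on which $\delta<\tau$. There $z=\mu$, so $b_T=0$ and $\delta\le0$. The interval therefore reaches $0$, contradicting $z(0)=0$. Exchanging the groups rules out $\tau<0$. Thus $z$ is balanced.

Lemma~\ref{lem:cross} with $\tilde\omega=\omega$ gives uniqueness. A uniform limit of balanced paths is balanced for the limit contest, so compactness and uniqueness give continuity.

\textbf{Part (ii).} For a path $z$, let $Z_T(h)=W_w(h)+W_\omega(z(h))$. This function is strictly decreasing, and
\[
vZ_T(h)-b_T(h)=vZ_T(1)+\int_h^1\bigl(v-a(z)\bigr)(-dZ_T).
\]
Consequently,
\begin{equation}\label{eq:br}
h\text{ maximizes }vZ_T-b_T\text{ whenever }a(z(h))=v.
\end{equation}
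The same holds for the non-target group, with $W_w$, $b_N$ and $c(r(h))$.

Let $z$ be balanced and put $b=\max(b_T,b_N)$. Each of $b_T,b_N$ is strictly decreasing while it is positive, and $b(h)>0$ for $h<1$. So $b$ is strictly decreasing. Let the target agent of ability $a(z(h))$ produce $b(h)$, where $h$ is distributed according to $dz/\mu$. Treat the non-target agents likewise, using $dr/(1-\mu)$. The output $b(h)$ then has rank $h$. Since $b\ge b_T$ with equality $dz$-almost everywhere, \eqref{eq:br} shows that target agents best respond. So do the others.

Conversely, take an equilibrium. Its output distribution has no atom. At an atom all agents would tie with positive probability, and a slight increase in output would give a discrete gain. Its support is an interval starting at $0$, since agents just above a gap would gain by moving to the bottom of the gap. Let $b(h)$ be the output of rank $h$. Let $z(h)$ be the probability that an agent is a target agent and exceeds $b(h)$. Then $z$ is a path, and $Z_T(h)$ is a target agent's expected prize at rank $h$.

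Higher abilities choose weakly smaller $h$, so a target agent who chooses $h$ almost surely has ability $a(z(h))$. Consider the convex functions
\[
v\mapsto\max_h\bigl(vZ_T(h)-b(h)\bigr)\qquad\text{and}\qquad v\mapsto\max_h\bigl(vZ_T(h)-b_T(h)\bigr).
\]
Both vanish at $0$. By~\eqref{eq:br}, they have a common maximizer, and hence a common subgradient, at a dense set of $v$. So they are equal. Taking $v=a(z(h))$ gives $b(h)\ge b_T(h)$, with equality $dz$-almost everywhere. Likewise $b\ge b_N$, with equality $dr$-almost everywhere. Hence $z$ is balanced. Finally, $V=n\int b_T\,dz=n\int z\,(-db_T)$, which is~\eqref{eq:V}.

\textbf{Part (iii).} Almost everywhere,
\begin{equation}\label{eq:dprime}
\delta'=\bigl(c(r)-a(z)\bigr)m_w-a(z)\,m_\omega(z)\,z'.
\end{equation}
The function $a(z)-c(r)$ vanishes at $h=0$ and $h=1$. Suppose it is positive on $(h_1,h_2)$ and zero at both ends. Then $\delta$ is strictly decreasing there. So either $\delta>0$ just after $h_1$, or $\delta<0$ just before $h_2$. In the first case $r$ is constant just after $h_1$, and $a(z)-c(r)$ decreases from zero. In the second case $z$ is constant just before $h_2$, and $a(z)-c(r)$ increases to zero. Both are impossible, so $c(r)\ge a(z)$.

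On a component of $\{\delta<0\}$ the path is constant, so $\delta'\ge0$ by~\eqref{eq:dprime}. Such a component must extend to $h=0$. Then $z=0$ on it, and $a(z)=1>c(r)$ in its interior, a contradiction. So $\delta\ge0$. The last claim follows from balance.
\end{proof}

\section{Designing General and Group-Specific Prizes}

The first term of~\eqref{eq:V} tends to $0$ as $w_1-w_n\to0$. Hence $V$ is continuous on all contests, and an optimal contest exists. Multiplying all prizes by a constant multiplies $V$ by that constant, so
\begin{equation}\label{eq:hom}
V(w,\omega)\le(|w|+|\omega|)\,V^*\qquad\text{for every contest, feasible or not.}
\end{equation}
Subtracting a constant from all prizes of one sequence leaves $V$ unchanged. Since $V^*>0$, every optimal contest spends the whole budget and has $w_n=\omega_n=0$.

\subsection{The Group-Specific Prizes}

\begin{theorem}\label{thm:one}
Let $F$ be single-peaked. For all $n$, $\mu$ and $G$, every optimal contest satisfies
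\[
w_1>0=w_n\qquad\text{and}\qquad\omega_2=\dots=\omega_n=0.
\]
\end{theorem}

By Lemma~\ref{lem:wta}, merging the group-specific prizes raises the second term of~\eqref{eq:V}. However, it also moves the path, and this may lower the first term. The next lemma chooses the size of the merged prize so that the path moves in the right direction everywhere.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $w_1>w_n$ and $\omega_2>\omega_n=0$, let $z$ be the balanced path of $(w,\omega)$, and let $z^*\in(0,\mu)$. For $\beta\ge0$, let $z_\beta$ be the balanced path of $(w,(\beta,0,\dots,0))$, and put
\[
e_\beta=\beta k_1-m_\omega,\qquad E_\beta(y)=\int_y^1e_\beta.
\]
There is $\beta\ge0$ such that
\begin{enumerate}
\item[(a)] $z_\beta(h)\ge\min(z(h),z^*)$ for all $h$;
\item[(b)] $z_\beta(h)\le\max(z(h),z^*)$ for all $h$;
\item[(c)] $E_\beta\le0$ on $[z^*,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
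By~\eqref{eq:m}, the ratio $m_\omega/k_1$ is strictly increasing on $(0,1)$ and tends to infinity. So for each $\beta$ there is $\hat z\in[0,1)$ such that $e_\beta>0$ on $(0,\hat z)$ and $e_\beta<0$ on $(\hat z,1)$.

Call a component $(h_1,h_2)$ of $\{z_\beta>z\}$ an \emph{up-interval}, and a component of $\{z_\beta<z\}$ a \emph{down-interval}. By Lemma~\ref{lem:cross}, the integral $\int_{z(h_1)}^{z(h_2)}a\,e_\beta$ is positive for an up-interval and negative for a down-interval. So an up-interval has $z(h_1)<\hat z$, and a down-interval has $z(h_2)>\hat z$. It follows that \emph{no down-interval lies to the left of an up-interval}.

We claim that if (a) fails for some $\beta$, then (b) and (c) hold for that $\beta$. Choose $h'$ with $z_\beta(h')<\min(z(h'),z^*)$, and let $(h_1,h_2)$ be the down-interval containing $h'$. A point $h$ violating (b) would lie in an up-interval. It would also satisfy $h>h'$, because $z_\beta(h)>z^*>z_\beta(h')$. This is impossible, so (b) holds.

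For (c), put $y_i=z(h_i)=z_\beta(h_i)$. Then $y_1<z^*$ and $\hat z<y_2\le\mu$, so $a(\hat z)>0$. Since $(a-a(\hat z))e_\beta\ge0$ everywhere and $e_\beta\le0$ beyond $y_2$,
\[
a(\hat z)E_\beta(y_1)\le\int_{y_1}^1a\,e_\beta\le\int_{y_1}^{y_2}a\,e_\beta<0.
\]
The function $E_\beta$ decreases on $[0,\hat z]$ and then increases to $E_\beta(1)=0$. Hence $E_\beta\le0$ on $[y_1,1]$, which proves the claim.

For large $\beta$ we have $\hat z\ge\mu$. There is then no down-interval, so (a) holds. By Theorem~\ref{thm:eq}(i), each of (a), (b) and (c) defines a closed set of values of $\beta$. Take the least $\beta$ satisfying (a). If $\beta>0$, then (b) and (c) hold for all smaller values, and hence for $\beta$. If $\beta=0$, then $e_\beta\le0$ and there is no up-interval, so (b) and (c) hold again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $S(h)=R(\min(h,z^*))$, and put
\[
V_0=n\ip{R}{k_1},\qquad V_1=n\ip{S}{k_1}.
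\]
Lemma~\ref{lem:wta} applies to both $R$ and $S$. It shows that $V_0$ is the best output without general prizes. The number $V_1$ is the revenue of Myerson's optimal auction among the target agents. Since $z(h)\le h$, both $R(z(h))$ and $R(h)$ are at most $S(h)$. So~\eqref{eq:V} and Lemma~\ref{lem:wta} give
\begin{equation}\label{eq:sandwich}
V_0\le V^*\le V_1.
\end{equation}

\textbf{A general prize is needed.} Consider $w=(s,0,\dots,0)$ and $\omega=(1-s,0,\dots,0)$, with $s>0$ so small that $s<P(z^*)$. If $r(h)>0$, then some $h'\le h$ lies in the support of $dr$. Hence
\[
P(z(h))\le b_T(h')=b_N(h')\le s,
\]
and so $z(h)>z^*$. Thus, for every $h$, either $z(h)=h$ or $z^*<z(h)<h$. In both cases $R(z(h))\ge R(h)$.

For $h\in(\mu,1)$ we have $z(h)<\mu$, since otherwise $b_T(h)=0<b_N(h)$, contradicting $\delta\ge0$. For these $h$, therefore, $R(z(h))>0=R(h)$. By~\eqref{eq:V} this contest has $V>V_0$. So every optimal contest has $w_1>0$.

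\textbf{One group-specific prize suffices.} Suppose that $(w,\omega)$ is optimal and $\omega_2>0$. Take $\beta$ from Lemma~\ref{lem:exchange}, and let $\tilde V$ be the output of $(w,(\beta,0,\dots,0))$. By (a) and (b), $z_\beta(h)$ lies between $z(h)$ and $z^*$. Hence $R\circ z_\beta\ge R\circ z$, and
\[
\tilde V-V^*\ge n\ip{R}{e_\beta}.
\]
We bound the right-hand side in two ways. Lemma~\ref{lem:wta} applied to $R$ gives
\begin{equation}\label{eq:low}
n\ip{R}{e_\beta}>(\beta-|\omega|)V_0.
\end{equation}
Next, $S-R$ is non-decreasing and vanishes on $[0,z^*]$. Integration by parts and (c) give $\ip{S-R}{e_\beta}=\int E_\beta\,d(S-R)\le0$. So Lemma~\ref{lem:wta} applied to $S$ gives
\begin{equation}\label{eq:high}
n\ip{R}{e_\beta}\ge n\ip{S}{e_\beta}>(\beta-|\omega|)V_1.
\end{equation}
Use~\eqref{eq:low} if $\beta\le|\omega|$, and~\eqref{eq:high} otherwise. By~\eqref{eq:sandwich}, in both cases $\tilde V-V^*>(\beta-|\omega|)V^*$. Since $|w|+|\omega|=1$, this says that $\tilde V>(|w|+\beta)V^*$, contradicting~\eqref{eq:hom}.
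\end{proof}

Some assumption on $F$ is necessary. The following is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:two}
There is an instance with $n=3$ and smooth $F$ and $G$ in which every optimal contest has $\omega_2>0$.
\end{theorem}

\subsection{The General Prizes}

One might expect the general prizes to have a simple form too. They do not. Let
\[
\Delta_n=\{(w,\omega):\ |w|+|\omega|=1,\ w_n=0,\ \omega_2=0\}.
\]

\begin{theorem}\label{thm:all}
For every contest in $\Delta_n$ and every $\xi>0$, there is an instance with $n$ agents and single-peaked $F$ in which all optimal contests lie within distance $\xi$ of that contest. Hence $\Delta_n$ is exactly the closure of the set of contests that are optimal for some single-peaked instance with $n$ agents.
\end{theorem}

We use instances in which target agents are rare and almost all abilities are close to $3/4$. The small differences between abilities are chosen together with a multiplier $\eta$ that certifies global optimality of the given contest in the limit $\mu\to0$.

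\begin{proof}
By density, we may assume that the given contest has $w_1>\dots>w_n=0$ and $\omega_1>0$. Put $m=m_w$, $u(h)=\int_0^hm$ and $\kappa=(n-1)\omega_1$. Then $m>0$ on $[0,1]$.

\textbf{The certificate.} For $\sigma\in(0,1)$, let $\tau=1-\sigma$. On $(0,1]$ define
\[
s(h)=\sigma\Bigl(\frac{u(h)}{u(1)}\Bigr)^{1/\sigma}+\tau\int_h^1\Bigl(\frac{u(h)}{u(y)}\Bigr)^{1/\sigma}dy.
\]
The quantity $n\ip{s}{m}-\tau\omega_1$ is continuous in $\sigma$. It tends to $-\omega_1$ as $\sigma\to0$ and has a positive limit as $\sigma\to1$. Fix $\sigma$ such that
\begin{equation}\label{eq:sigma}
n\ip{s}{m}=\tau\omega_1.
\end{equation}
Let $q(h)=\tau h+s(h)$. Then $q'=ms/(\sigma u)>0$, $q(0^+)=0$ and $q(1)=1$. Define functions on $(0,1]$ by
\[
\eta=\frac{\sigma u}{\kappa},\qquad\hat\eta=\eta\circ q^{-1},\qquad\gamma(h)=\int_h^1\frac{\tau}{\eta},\qquad\alpha(q(h))=\gamma(h)-\frac{s(h)}{\eta(h)}.
\]
Differentiating the last identity gives $\alpha'=-\tau/\hat\eta$. Since $q(h)\ge\tau h$, we have $\hat\eta(x)=O(x)$. So $\alpha$ and $\gamma$ are $C^1$ and strictly decreasing, with $\alpha(0^+)=\infty$ and $\alpha(1)<\gamma(1)$. The definitions and~\eqref{eq:sigma} give
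\begin{equation}\label{eq:q}
\kappa q'=(\gamma-\alpha\circ q)\,m,\qquad(n-1)\int_0^1\hat\eta=\frac{\ip{s}{m}}{\omega_1}=\frac{\tau}{n}.
\end{equation}
For $h,y\in(0,1]$ and $x=q(y)$, we have
\begin{equation}\label{eq:cert}
x-\hat\eta(x)\bigl(\gamma(h)-\alpha(x)\bigr)=\tau h-\tau\int_h^y\Bigl(\frac{\eta(y)}{\eta(t)}-1\Bigr)dt\le\tau h.
\end{equation}
As $\eta$ is strictly increasing, equality holds only if $x=q(h)$.

\textbf{The instances.} As $\mu\to0$, let $\varepsilon\to0$ so slowly that $\mu\alpha$, $\mu\alpha'$ and $\mu\gamma$ tend to $0$ uniformly on $[\varepsilon,1]$. For $x\in[\varepsilon,1-\mu^2]$, set
\[
a(\mu x)=\tfrac34\bigl(1+\mu\alpha(x)\bigr),\qquad c((1-\mu)x)=\tfrac34\bigl(1+\mu\gamma(x)\bigr).
\]
Extend both functions linearly to the value $1$ at $x=0$ and the value $0$ at $x=1$. For small $\mu$ this defines $F$ and $G$. The function $xa(\mu x)$ is strictly increasing on the first piece, because $a>1/2$ there. It is strictly increasing on the second piece by the choice of $\varepsilon$. On the third piece it is strictly concave and ends at $0$. So $F$ is single-peaked.

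\textbf{The limit equilibrium.} Take any sequence $\mu\to0$ and any contests in $\Delta_n$ with non-zero general prizes, and let $z_\mu$ be their balanced paths. After passing to a subsequence, the contests converge to some $(\bar w,\bar\omega)\in\Delta_n$. By Helly's selection theorem we may also assume that $x_\mu=z_\mu/\mu$ converges pointwise to a non-decreasing function $x$. Put $\bar m=m_{\bar w}$ and $\bar\kappa=(n-1)\bar\omega_1$. We claim that $x>0$ on $(0,1)$, and that
\begin{equation}\label{eq:limit}
\bar\kappa(1-x(h))=\int_h^1(\gamma-\alpha\circ x)\,\bar m\quad(0<h<1),\qquad\frac{V}{3\mu/4}\to n\ip{x}{\bar m}.
\end{equation}

Write $a$ and $c$ for their values along the path, and $m_\mu$ for the function~\eqref{eq:m} of the general prizes. For fixed $h\in(0,1)$ we have $r(h)\to h$, so $c=\frac34(1+\mu\gamma(h)+o(\mu))$. Since $a\le c$ and $\alpha(0^+)=\infty$, it follows that $x(h)>0$.

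Let $g_\mu=(c-a)/(3\mu/4)\ge0$, let $g=\gamma-\alpha\circ x$, and let $T_\mu=\{x_\mu>1-\mu^2\}$. Where $x<1$ we have $g_\mu\to g$. Where $x=1$ we have $g>0$, and $g_\mu$ is $g+o(1)$ off $T_\mu$ and at least $g-o(1)$ on $T_\mu$. For each $h>0$, the functions $g_\mu$ are uniformly bounded on $[h,1]\setminus T_\mu$. The inequality $\delta\ge0$ at the left end of $T_\mu$ gives $\int_{T_\mu}g_\mu m_\mu=O(\mu^2)$. Fatou's lemma, used in both directions, now yields
\[
\int_h^1g_\mu m_\mu\to\int_h^1g\,\bar m.
\]
By monotonicity in $h$, this convergence is locally uniform on $(0,1]$.

Also, $P(z_\mu(h))/(3\mu/4)=\bar\kappa(1-x_\mu(h))+o(1)$ uniformly. Every interval longer than $\mu$ meets the support of $dr$, and so contains a zero of $\delta$. This proves the first part of~\eqref{eq:limit} at continuity points of $x$. It extends to all $h\in(0,1)$, because the left side is monotone and the right side is continuous.

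For the second part of~\eqref{eq:limit}, use~\eqref{eq:V}. Its second term is $O(\mu^2)$. In its first term we may replace $a$ by $c$ at a cost of $O(\mu^2)$, because $\int(c-a)m_\mu\le P(0)=O(\mu)$. Since $c\to3/4$ boundedly, the claim follows.

\textbf{Optimality.} First take the given contest $(w,\omega)$ for every $\mu$. By~\eqref{eq:q} and~\eqref{eq:limit}, $x$ and $q$ solve the same locally Lipschitz differential equation with value $1$ at $h=1$. So $x=q$, and the normalized output tends to
\[
n\ip{q}{m}=\tau|w|+\tau\omega_1=\tau.
\]

Now take optimal contests. By Theorem~\ref{thm:one} they lie in $\Delta_n$ and have non-zero general prizes. Any subsequential limit satisfies $n\ip{x}{\bar m}\ge\tau$, so $\bar m>0$ on $(0,1)$. By~\eqref{eq:limit}, $(\gamma-\alpha\circ x)\bar m\,dh=\bar\kappa\,dx$. Integrating~\eqref{eq:cert} against $n\bar m$ and using~\eqref{eq:q}, we get
\[
n\ip{x}{\bar m}\le\tau|\bar w|+n\bar\kappa\int_0^1\hat\eta=\tau|\bar w|+\tau\bar\omega_1=\tau.
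\]
So equality holds in~\eqref{eq:cert} almost everywhere, and $x=q$. Comparing~\eqref{eq:limit} with~\eqref{eq:q} gives $\kappa\bar m=\bar\kappa m$. The $k_j$ are linearly independent, so $(\bar w,\bar\omega)$ is proportional to $(w,\omega)$. Both have budget $1$, so they are equal. Thus all optimal contests converge to $(w,\omega)$ as $\mu\to0$. The last sentence of the theorem follows from this and Theorem~\ref{thm:one}.
\end{proof}

\subsection{A Rare Target Group in a Large Population}

Theorem~\ref{thm:all} fixes $n$ and varies the distributions. We now fix the distributions and let $n$ grow, keeping the expected number $\lambda=n\mu$ of target agents constant. Let
\[
A(y)=F^{-1}(1-y/\lambda)\ \text{ for }0\le y\le\lambda,\qquad A(y)=0\ \text{ for }y>\lambda,\qquad\rho(y)=yA(y).
\]
For single-peaked $F$, let $y^*$ be the maximizer of $\rho$.

\begin{theorem}\label{thm:large}
Fix $\lambda>0$, a single-peaked $F$, and any $G$, and let $\mu=\lambda/n$. There is a unique $y_0\in(0,y^*)$ such that
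\begin{equation}\label{eq:y0}
\int_{y_0}^\infty\frac{\rho(y)-\rho(y_0)}{1-A(y)}\,e^{-y}\,dy=0.
\end{equation}
Define
\[
\omega^*=\Bigl(\int_{y_0}^\infty\frac{e^{y_0-y}}{1-A(y)}\,dy\Bigr)^{-1}\in(0,1),\qquad V_\infty=\int_0^\infty\rho(\min(y,y_0))\,e^{-y}\,dy.
\]
As $n\to\infty$, we have $V^*\to V_\infty$, and every sequence of optimal contests satisfies $\omega_1\to\omega^*$ and $w_1\to1-\omega^*$. The output of the contest with exactly these two prizes also tends to $V_\infty$.
\end{theorem}

The value $V_\infty$ is the revenue of an auction among the target agents with reserve price $A(y_0)$. In this sense, competition from outside the group stands in for a reserve price.

\begin{proof}
The left side of~\eqref{eq:y0} is continuous in $y_0\in(0,y^*]$. It is strictly decreasing, because raising $y_0$ lowers the integrand and removes a range on which the integrand was non-negative. It is positive for small $y_0$ and negative at $y^*$. So $y_0$ exists and is unique. Let
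\[
\Lambda(y)=\int_y^\infty\frac{A(t)}{1-A(t)}\,e^{-t}\,dt.
\]
Then $e^y\Lambda(y)$ is strictly decreasing on $(0,\lambda]$, and $(1-\omega^*)/\omega^*=e^{y_0}\Lambda(y_0)$.

\textbf{The limit equilibrium.} Take any sequence of feasible contests with $w_1>w_n=0$ and $\omega_2=0$. Rescale by setting $x_n(t)=nz(t/n)$ and $m_n(t)=m_w(t/n)/n$. Along a subsequence, each $w_j$ converges to some $\bar w_j$, the prize $\omega_1$ converges to some $\bar\omega$, and the $1$-Lipschitz functions $x_n$ converge locally uniformly to some $x$. We have $|\bar w|+\bar\omega\le1$. By the Poisson limit of the binomial distribution,
\[
m_n(t)\to m(t)=\sum_{j\ge1}j(\bar w_j-\bar w_{j+1})\frac{e^{-t}t^{j-1}}{j!}.
\]
Note that $e^tm(t)$ is non-decreasing. Since $m_n\le1$ and $\int tm_n\le1$, we may pass to the limit in~\eqref{eq:delta} and~\eqref{eq:V}. For fixed $t$ we have $c(r(t/n))\to1$. So the output tends to $\bar V=\int_0^\infty\rho(x)\,m$, and $\delta(t/n)$ tends locally uniformly to
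\[
D(t)=\bar\omega\int_{x(t)}^\lambda A(y)e^{-y}\,dy-\int_t^\infty\bigl(1-A(x)\bigr)m.
\]
By Theorem~\ref{thm:eq}, $D\ge0$, and $x'=1$ wherever $D>0$.

If $\bar\omega=0$, then $D\ge0$ forces $(1-A(x))m=0$, so $\bar V=0$. Assume from now on that $\bar\omega>0$. Any component of $\{D>0\}$ has length at most $\lambda$. On it $x-t$ is constant, so
\[
e^{x}D'=\bigl(1-A(x)\bigr)\,e^{x-t}\,e^tm-\bar\omega A(x)
\]
is non-decreasing. Thus $D$ cannot rise from zero and then return to zero. Therefore $\{D>0\}=[0,t_0)$ for some $t_0\in[0,\lambda]$.

We have $x(t)=t$ up to $t_0$. After $t_0$ we have $D=0$. This gives $x(t)\to\lambda$ and $(1-A(x))m=\bar\omega A(x)e^{-x}x'$. So the image of the measure $m(t)\,dt$ under $x$ has the following density on $(0,\infty)$:
\[
\nu(y)=m(y)\quad(y<t_0),\qquad\nu(y)=\bar\omega\,\frac{A(y)}{1-A(y)}\,e^{-y}\quad(y>t_0).
\]
Let $\varphi(y)=(1-A(y))(e^y\nu(y)+\bar\omega)$. For $y>t_0$ it equals $\bar\omega$. For $y<t_0$ it is strictly increasing and equals $\bar\omega+e^yD'(y)$. If $t_0>0$, then $D'(t_0^-)\le0$. Hence $\varphi$ is non-decreasing on $(0,\infty)$.

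\textbf{Upper bound.} Let $\rho_0(y)=\rho(\min(y,y_0))$. Including the limit of the second term of~\eqref{eq:V}, which vanishes when $\bar\omega=0$, the total output tends to
\begin{equation}\label{eq:split}
\bar V+\bar\omega\int_0^\infty\rho\,e^{-y}\,dy=\int_0^\infty\rho_0(x)\,m+\bar\omega V_\infty+\int_{y_0}^\infty\varphi\,\frac{\rho-\rho_0}{1-A}\,e^{-y}\,dy,
\end{equation}
where $\bar V$ accounts for the first term of~\eqref{eq:V}.

On $(y_0,\infty)$, the function $\rho-\rho_0$ changes sign once, from positive to negative. By~\eqref{eq:y0} and the monotonicity of $\varphi$, the last integral in~\eqref{eq:split} is at most $0$. It equals $0$ exactly when $\varphi$ is constant on $(y_0,\infty)$, that is, when $t_0\le y_0$. Moreover,
\begin{equation}\label{eq:gam}
\int_0^\infty\rho_0(x)\,m\le\int_0^\infty\rho_0\,m\le|\bar w|\,V_\infty.
\end{equation}
The first inequality uses $x(t)\le t$. The second is Lemma~\ref{lem:wta} with the Gamma densities $e^{-t}t^j/j!$ in place of order statistics, and it is strict if $\bar w_2>0$. Hence~\eqref{eq:split} is at most $V_\infty$.

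Suppose that it equals $V_\infty$. Then $|\bar w|+\bar\omega=1$, $\bar w_2=0$ and $t_0\le y_0$. Also $\bar w_1>0$, since $m=0$ would force $t_0=\lambda$. Equality in~\eqref{eq:gam} now gives $x(y_0)=y_0$. Therefore
\[
\bar w_1e^{-y_0}=\int_{y_0}^\infty m=\int_{y_0}^\infty\nu=\bar\omega\Lambda(y_0),
\]
and so $\bar\omega=\omega^*$ and $\bar w_1=1-\omega^*$.

\textbf{Attainment.} Take the contest with $w_1=1-\omega^*$ and $\omega_1=\omega^*$, so that $m(t)=(1-\omega^*)e^{-t}$. If $t_0=0$, then $1-\omega^*\ge\int\nu=\omega^*\Lambda(0^+)$. This contradicts $\Lambda(0^+)>e^{y_0}\Lambda(y_0)$. So $t_0>0$ and $(1-\omega^*)e^{-t_0}=\omega^*\Lambda(t_0)$, which gives $t_0=y_0$. All the inequalities above are then equalities, so the output of this contest tends to $V_\infty$.

By Theorem~\ref{thm:one}, the analysis applies to optimal contests. Their output is at least that of the two-prize contest. Hence every subsequential limit attains $V_\infty$, and so has the stated prizes.
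\end{proof}

\begin{example}
Let $F$ be uniform and $\lambda=1$. Solving~\eqref{eq:y0} numerically gives $y_0\approx0.18$. In the limit, the designer offers a group-specific prize of about $0.58$ and a general prize of about $0.42$, and obtains an output of about $0.137$. Group-specific prizes alone yield $3/e-1\approx0.104$.
\end{example}

\begin{corollary}\label{cor:gain}
For every $K$ there is an instance with single-peaked $F=G$ in which a contest with one prize of each kind yields more than $K$ times the output of every feasible contest that uses only one kind of prize.
\end{corollary}

\begin{proof}
Let $F(v)=G(v)=v^d$ for an integer $d>K$, and let $n\to\infty$ with $\lambda$ fixed. With general prizes only, the output tends to $0$, by the case $\bar\omega=0$ above. With group-specific prizes only, the best output tends to $\int\rho\,e^{-y}\le\lambda^2/2$. It remains to estimate $V_\infty$ as $\lambda\to0$. Equation~\eqref{eq:y0} reads
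\[
\rho(y_0)e^{-\lambda}=\int_{y_0}^\lambda\frac{\rho(y)-\rho(y_0)}{1-A(y)}\,e^{-y}\,dy.
\]
With $v=A(y)$, we have $\rho(y)/(1-A(y))=\lambda(v+\dots+v^d)\le\lambda d$. The same bound holds for $\rho(y_0)/(1-A(y))$ when $y\ge y_0$. Thus $\rho(y_0)=O(\lambda^2)$. Since $A(y_0)\ge A(y^*)$, which does not depend on $\lambda$, we get $y_0/\lambda\to0$. By dominated convergence,
\[
\frac{\rho(y_0)}{\lambda^2}\to\int_0^1(v+\dots+v^d)\,dF(v)=\sum_{i=1}^d\frac{d}{d+i}\ge\frac d2.
\]
As $V_\infty\ge\rho(y_0)e^{-y_0}$, it suffices to take $\lambda$ small and then $n$ large.
\end{proof}

\section{Conclusion}

When the target group's revenue curve is single-peaked, the designer should reserve at most one prize for that group and should always leave part of the budget open to everyone. Up to closure, nothing more can be said without knowing the distributions. When the group is rare and the population is large, one prize of each kind is asymptotically optimal, and the split is explicit.

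We have not given an efficient algorithm for finding the optimal general prizes at a given $n$, and the complexity of that problem remains open. Our results concern equilibria that are symmetric within groups, linear costs, and an objective that counts only the target group's output. The exchange lemma moves the path towards a single point $z^*$. It does not directly apply when both groups' outputs count, because the preferred point then varies with the rank.

\subsection*{Ethical Considerations}
The objective studied here is output and not welfare. In an optimal contest, non-target agents are admitted because their competition makes target agents work harder. This can leave target agents worse off than a fully reserved budget would. A designer who cares about either group's utility should include it in the objective.

\appendix
\section{An Example with Two Group-Specific Prizes}\label{app}

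In this example each group has strong and weak agents. Competition among the strong agents makes a general first prize the best use of almost the whole budget. The weak target agents are slightly less able than the weak non-target agents, so a small group-specific prize lets them overtake. A weak target agent is much more likely to be close to second place in her group than to first. Two prizes therefore motivate her more cheaply than one.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $n=3$ and $\mu=4/5$, so that $k_1(h)=2(1-h)$ and $k_2(h)=h$. We fix a small $\theta>0$, put $\ell=\theta^2$, and then let $\varepsilon\to0$. Define the step functions
\[
\bar a=\begin{cases}1&\text{on }(0,\theta),\\ \ell&\text{on }(\theta,\frac45),\end{cases}
\qquad
\bar c=\begin{cases}\frac12&\text{on }(0,\frac1{10}),\\ (1+\varepsilon)\ell&\text{on }(\frac1{10},\frac15).\end{cases}
\]
Choose smooth $F$ and $G$ such that $a$ and $c$ are within $\varepsilon^2$ of $\bar a$ and $\bar c$ at all points at distance at least $\varepsilon^2$ from the ends of these intervals. Let $\bar R(y)=y\bar a(y)$, extended by zero to $[0,1]$. Then $\ip{R}{k_j}=\ip{\bar R}{k_j}+O(\varepsilon^2)$ and $\ip{\bar R}{k_j}=O(\theta^2)$. We use Theorem~\ref{thm:eq}(iii) throughout.

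\textbf{The strong agents.} Consider a feasible contest with $w_1-w_2\ge1/2$. Let $I$ be the interval on which $\varepsilon^2\le r\le\frac1{10}-\varepsilon^2$. On $I$ we have $h\le\frac9{10}$, so $m_w\ge\frac1{10}$. Both ends of $I$ lie in the support of $dr$, so $\delta$ vanishes there.

On $I$, the inequality $a\le c$ gives $z>\theta-\varepsilon^2$. Suppose that $z>\theta+\varepsilon^2$ at the right end of $I$. Just before that end, \eqref{eq:dprime} gives $\delta'\ge(\frac12-3\ell)/10-4\ell>0$, contradicting $\delta\ge0$. Thus $z=\theta+O(\varepsilon^2)$ on $I$. It follows that $I$ is $[\theta,\theta+\frac1{10}]$ up to $O(\varepsilon^2)$, and that $\int_I(c-a)m_w=O(\varepsilon^2)$. To the left of $I$ we have $z(h)=h+O(\varepsilon^2)$.

Let $J=[\theta+\frac1{10},1]$. Define $R^\circ(h)$ to be $h$ for $h<\theta$, to be $\theta/2$ for $\theta\le h<\theta+\frac1{10}$, and to be $\ell\min(h-\frac1{10},\frac45)$ on $J$. Then
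\begin{equation}\label{eq:ex}
V/3=\ip{R^\circ}{m_w}+\ip{\bar R}{m_\omega}-L+O(\varepsilon^2),\qquad L=\int_J(R^\circ-R\circ z)\,m_w.
\end{equation}
Put $V^\circ=\ip{R^\circ}{k_1}=0.095\,\theta+O(\theta^2)$ and $d_j=V^\circ-\ip{\bar R}{k_j}$. For small $\theta$ we have $\ip{R^\circ}{k_2}<V^\circ$ and $0<d_2<2d_1$.

We check that every optimal contest has $p=w_1-w_2\ge1/2$. Along any balanced path, $a\le\ell+O(\varepsilon)$ if $z\ge\theta+\varepsilon^2$ or $r\ge\frac1{10}+\varepsilon^2$. Also $a\le\frac12+\varepsilon^2$ if $r\ge\varepsilon^2$. So $R\circ z\le\frac\theta2\mathbf 1_{[0,1/10]}$, up to an error whose integral is $O(\theta^2)$. Hence
\[
V/3\le\tfrac\theta2\bigl(0.19\,p+0.005\,(1-p)\bigr)+O(\theta^2).
\]
By~\eqref{eq:ex}, the contest with $w_1=1$ attains $0.095\,\theta-O(\theta^2)$. So $p\ge1/2$ at an optimum, provided $\theta$ is small. Fix such a $\theta$.

For $h\in J$ let $D(h)=\min(h-\frac1{10},\frac45)-z(h)$. Then $D\ge-O(\varepsilon^2)$ and
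\begin{equation}\label{eq:L}
L=\ell\int_JD\,m_w+\int_Jz\,(\ell-a(z))\,m_w.
\end{equation}
Let $C=\ell\int_{9/10}^12(1-h)^3\,dh$.

\textbf{Two group-specific prizes.} Take $w=(1-s,0,0)$ and $\omega=(s/2,s/2,0)$, where $s=\sqrt{5C\varepsilon/(4d_2)}$. Then $m_\omega(y)=sy$. Let $T=\{z>\frac45-\varepsilon^2\}$. From $\delta\ge0$ we get $\int_T(c-a)m_w=O(\varepsilon^2)$. On $T$ we have $c\ge\ell$ unless $h>1-2\varepsilon^2$, and off $T$ we have $a\ge\ell-\varepsilon^2$. So the second term of~\eqref{eq:L} is at most $O(\varepsilon^2)$.

If $r(h)\le\frac1{10}+\varepsilon^2$, then $D(h)\le\varepsilon^2$. Otherwise, let $h'\le h$ be the first point with $r(h')=r(h)$. Then $\delta(h')=0$, so
\[
s\int_{z(h')}^{4/5}ya(y)\,dy=\int_{h'}^1(c-a)m_w\le\varepsilon\ell(1-h')^2+O(\varepsilon^2).
\]
This shows that $\frac45-z(h')=O(\sqrt\varepsilon)$. Hence $h-h'=z(h)-z(h')=O(\sqrt\varepsilon)$ and $h\ge\frac9{10}-O(\sqrt\varepsilon)$. The same inequality then gives
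\[
D(h)\le\tfrac54\,\varepsilon(1-h)^2/s+o(\sqrt\varepsilon),
\]
uniformly in $h$. Therefore $L\le\frac54C\varepsilon/s+o(\sqrt\varepsilon)$, and by~\eqref{eq:ex},
\begin{equation}\label{eq:twoprize}
V^*/3\ge V^\circ-(1+o(1))\sqrt{5Cd_2\,\varepsilon}.
\end{equation}

\textbf{One group-specific prize.} Suppose that, along a sequence $\varepsilon\to0$, some optimal contest has $\omega=(s,0,0)$. For $h\ge\theta+\frac1{10}+2\varepsilon^2$ we have $a\le\ell+O(\varepsilon)$. So~\eqref{eq:L} gives $L\ge\ell\int_JDm_w-O(\varepsilon)$. Comparing~\eqref{eq:ex} with~\eqref{eq:twoprize}, we obtain $m_w\to k_1$ and $\int_JDm_w\to0$. As $z$ is monotone, $z(h)\to\frac45$ for every $h>\frac9{10}$.

For $h\in(\frac9{10},1)$ it follows that $r(h)\to h-\frac45$, and so $\liminf(c-a)/\varepsilon\ge\ell$. By $\delta\ge0$ and Fatou's lemma,
\[
(1+o(1))\,\tfrac25\,\ell sD(h)\ge P(z(h))\ge\int_h^1(c-a)m_w\ge(1-o(1))\,\varepsilon\ell(1-h)^2.
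\]
In particular, $s>0$. A second use of Fatou's lemma gives $L\ge(1-o(1))\frac52C\varepsilon/s-O(\varepsilon)$. By~\eqref{eq:ex} and the inequality of arithmetic and geometric means,
\[
V^*/3\le V^\circ-sd_1-L+O(\varepsilon^2)\le V^\circ-(1-o(1))\sqrt{10Cd_1\,\varepsilon}.
\]
Since $d_2<2d_1$, this contradicts~\eqref{eq:twoprize}. So for all small $\varepsilon$, every optimal contest has $\omega_2>0$.
\end{proof}

\end{document}
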